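# Stimulus-Response Theory of Turing Machines: Universality of the Linear Model and Its Doubly Exponential Cost

Claude

*Autonomous unpublished manuscript*

This paper determines what can be computed by the linear (Bush–Mosteller) model of stimulus-response theory, given finitely many stimulus classes and responses, a finite-state reinforcement schedule, and nothing to write on. Two representation theorems are proved. By the first, if some trials may go unreinforced, then eight modifiable associations under a fixed finite program suffice to recognize any decidable language, and so any context-free language, with arbitrarily small probability of error. By the second, the verdicts that a given model reaches within $T$ trials on strings of length $n$ are reproduced, up to a fixed error, by a probabilistic automaton with only $(n\log T)^{O(1)}$ states. It follows that, for rational parameters and space-constructible $s(n)\ge\log n$, the languages recognized in $2^{2^{O(s)}}$ trials are exactly those recognized in probabilistic space $O(s)$. For models that read from left to right only, $2^{2^{O(n)}}$ trials suffice for every context-free language and $2^{2^{\Omega(n)}}$ are necessary for some. If every trial is reinforced, such models recognize only regular languages.

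## 1. INTRODUCTION

Suppes (1969a) proved that an organism obeying the laws of stimulus sampling and conditioning can be trained to become any connected finite automaton. His purpose was to refute the claim that conditioning theory cannot, even in principle, account for grammar, and he announced a sequel on context-free languages. His critics could accept the theorem and keep their position. Bever, Fodor, and Garrett (1968) had rested their case against associationism on mirror-image sentences, which no finite automaton recognizes. Arbib (1969) objected to the limited memory of stimulus-response models. Much later Gallistel and King (2009) argued that associative strengths cannot serve as the read-write memory that computation requires.

Suppes (1969b) replied that no proof of inadequacy had been given. Yet when he went on to universal computation (Suppes, 1989), he did so by adding registers to the theory. This leaves open how far the laws of conditioning go when no such memory is added. The aim of the present paper is to answer that question for the linear model, which is the form that stimulus-sampling theory takes when the population of stimulus elements is infinite.

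The starting point is an idea that Suppes considered and rejected: to let the state of conditioning represent the internal state of the machine. He was right that responses are the better representatives for a finite automaton. But there are only finitely many responses, and so any further memory must lie in the state of conditioning. It looks like a poor place for one. An associative strength is a probability. It can be read only by making a random response, and it can be changed only by an operator that partly erases its earlier value. The neural networks of Siegelmann and Sontag (1995) keep a stack in the digits of a number, but they read the stack with an exact threshold and pop it with an expanding map. Conditioning theory provides neither.

The first main result is that this memory is nevertheless universal. A number is stored by weakening an association that many times. Two associations are compared by seeing which of them first evokes a response. A single comparison of this kind is unreliable, but its errors can be reduced by conditioning further associations to its outcomes, so far that an infinite computation is, with high probability, free of error. Eight modifiable associations are enough. Their learning rates may be unequal and unknown, provided that they are constant and lie in a given closed subinterval of $(0,1)$.

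The second main result is a negative theorem of the kind Suppes asked for. One would expect $T$ trials to give access to about $\log T$ bits, since they suffice to estimate a probability to that many binary places. But the estimate must itself be accumulated somewhere, and the only place is in other associations, which are just as hard to read. We show that this regress cannot be escaped. For a fixed model and a fixed tolerance, every strength can be rounded to $O(\log n+\log\log T)$ bits, after every trial, without materially affecting the verdict on a string of length $n$. Thus the doubly exponential slowness of the first construction belongs to the theory and not merely to the construction.

Both results concern what is possible in principle, for a fixed organism and strings of increasing length. The positive one takes literally the axiom that an unreinforced trial leaves conditioning unchanged, and we show that without such trials a model that reads once recognizes only regular languages. No claim is made that any animal computes in this way.

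Several tools are borrowed. Comparing counts by a contest between rare events is due to Freivalds (1981). Making the errors of a simulated counter machine summable is an idea used for chemical reaction networks by Soloveichik, Cook, Winfree, and Bruck (2008), whose counters can be decremented directly. The nearest precedent for the second theorem is the result of Hellman and Cover (1970) that a finite automaton needs on the order of $1/\epsilon$ states to distinguish a fair coin from one biased by $\epsilon$. Related perturbation bounds are used by Greenberg and Weiss (1986) and Dwork and Stockmeyer (1990), and Aaronson and Drucker (2011) study a coin of fixed bias as a read-only memory. Here the biases can be rewritten, so that they are themselves part of the memory, and a bound in terms of the number of states is circular. The main technical step is an induction that removes the circularity.

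Section 2 reviews the automata needed, and Sec. 3 states the linear model. In Sec. 4 counter machines are represented by stimulus-response models. In Sec. 5 stimulus-response models are represented by small probabilistic automata, and the two theorems are combined.

## 2. AUTOMATA

A *tape* is a string over a finite alphabet $\Sigma$, placed between end markers. Its length is written $n$. Every device considered scans one symbol at a time, begins at the left marker, and can neither leave the tape nor write on it. The device is *one-way* if it never moves left. It may stop with one of two *verdicts*, accept or reject.

**DEFINITION 1.** A device *recognizes* the language $L$ if and only if there is a $\gamma>0$ such that on every tape it gives the correct verdict with probability at least $\frac12+\gamma$. It recognizes $L$ *in $T(n)$ steps* if and only if it does so, with this probability, within $T(n)$ steps.

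Time bounds are taken to be nondecreasing. A *probabilistic automaton* has finitely many states. It draws its next state and its movement (left, right, or none) from a distribution determined by its present state and the scanned symbol. A *probabilistic Turing machine* has a fair coin and a work tape. When its space is bounded, no bound on its time is implied.

**DEFINITION 2.** A *$k$-counter machine* consists of $k$ counters, initially zero, and a finite set of instructions, one of them initial, such that

(i) each instruction moves along the tape, gives a verdict, tosses a fair coin, adds one to a counter, or tests a counter for zero and subtracts one if it is positive;

(ii) the next instruction is a function of the present instruction, the result of its toss or test, and the scanned symbol.

We use the following standard fact (Minsky, 1961; Fischer, Meyer, and Rosenberg, 1968). Two counters hold the halves of the work tape as numerals, and the third is used to multiply and divide.

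**THEOREM ON COUNTER MACHINES.** *Every probabilistic Turing machine can be simulated step for step by a 3-counter machine. While at most $s$ work cells have been used, the counters and the cost of a simulated step are at most $2^{O(s)}$. The counter machine is one-way, or deterministic, if the Turing machine is.*

## 3. STIMULUS-RESPONSE THEORY

Suppose the stimulus elements fall into finitely many classes, each of which is presented as a whole or not at all. Let $p_i(r)$ be the proportion of class $i$ conditioned to response $r$. If the classes are large, and a fixed fraction of a presented class is sampled and conditioned, these proportions obey the linear model of Bush and Mosteller (1955); see Estes and Suppes (1959). We take that model as the definition.

**DEFINITION 3.** A *linear stimulus-response model* consists of

(i) finite sets $S$ of stimulus classes and $R$ of responses;

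(ii) for each class $i$, a rate $\theta_i\in(0,1]$ and an initial probability vector $p_i^0$ on $R$;

(iii) a *schedule*, with a finite set $A$ of states that includes an initial state and the two verdicts.

The state of the schedule and the scanned symbol determine a probability vector $\mu$ on $S$. The classes with $\mu_i>0$ are *presented*. The state, the symbol, and the response made then determine which response, if any, is reinforced, as well as the next state and the movement along the tape. Each trial satisfies the following axioms, in which $\delta_r$ is the vector concentrated on $r$.

RESPONSE AXIOM.

**L1.** Given the past, response $r$ has probability $\sum_i\mu_i\,p_i(r)$.

*(The probability of a response is the proportion of the presented stimuli conditioned to it.)*

CONDITIONING AXIOMS.

**L2.** If $r$ is reinforced and $i$ is presented, then $p_i$ becomes $(1-\theta_i)p_i+\theta_i\delta_r$.

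*(A fixed fraction of each presented class is conditioned to the reinforced response.)*

**L3.** If no response is reinforced, no $p_i$ changes.

*(An unreinforced trial leaves conditioning as it was.)*

**L4.** If $i$ is not presented, $p_i$ does not change.

*(Absent stimuli keep their conditioning.)*

These correspond to Axioms R1, C2, C3, and C4 of Suppes (1969a). From now on *model* means linear stimulus-response model, and the steps of a model are its trials. Logarithms are natural unless a base is shown.

## 4. REPRESENTATION OF COUNTER MACHINES

It is instructive to see first why the usual experimental arrangement, in which some response is reinforced on every trial, will not do. The proof adapts the compactness argument of Rabin (1963).

**THEOREM ON CONTINUOUS REINFORCEMENT.** *If every trial of a one-way model is reinforced, any language that the model recognizes is regular.*

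*Proof.* Start two copies in the same schedule state and on the same remaining tape, with conditioning $p$ and $p'$. Couple their responses maximally. As long as they agree, $p_i-p_i'$ is multiplied by $1-\theta_i$ whenever $i$ is presented. Hence the probability that they ever disagree is at most $\sum_i\|p_i-p_i'\|_1/\theta_i$.

We may therefore divide the pairs (schedule state, conditioning) into finitely many cells, on each of which the probability of acceptance varies by at most $\gamma/2$, whatever tape remains. For a prefix $u$, let $\nu_u$ be the distribution of the cell occupied on first moving beyond $u$. Include three further cells for earlier acceptance, earlier rejection, and neither stopping nor moving beyond $u$.

If $\|\nu_u-\nu_v\|_1\le\gamma/2$, then for every $w$ the probabilities of accepting $uw$ and $vw$ differ by at most $\gamma$. So $uw\in L$ if and only if $vw\in L$. By compactness of the simplex, the prefixes fall into finitely many classes with the same continuations, and $L$ is regular. ∎

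The trouble is that reading an association destroys it. We must therefore make use of Axiom L3.

A *cue* is a class conditioned only to two responses, 0 and 1. To *probe* a cue is to present it alone without reinforcement. To *raise* or *lower* it is to present it alone and reinforce 1 or 0, respectively. One cue, the *coin*, gives each response with probability $\frac12$ and is only probed.

A *program* is a finite set of instructions, each of which probes, raises, or lowers a cue, moves along the tape, or gives a verdict. The next instruction is a function of the present instruction, the response 0 or 1 obtained, and the scanned symbol.

A program is realized by a model in the way Suppes realized a finite automaton. The responses are 0, 1, and the instructions, and two kinds of trial alternate. After an instruction response, the schedule presents the cue named by it, or the coin if none is named, and reinforces as the instruction requires. On the following trial it presents the pattern made up of the last two responses and the scanned symbol. Each such pattern is a class, conditioned entirely to the next instruction. A start-up class evokes the first instruction.

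Thus the schedule remembers only two responses and does not contain the transition table of the program. That table lies in the conditioning of the patterns. If they are given rate 1, it can be installed beforehand by one reinforced presentation of each.

Fix $\theta_*\in(0,\frac12]$, and suppose that the rates of all modifiable cues lie in $[\theta_*,1-\theta_*]$. Put
$$a=-\log(1-\theta_*),\qquad b=-\log\theta_*.$$
If cue $U$ gives 1 with probability $p_U$, call $\lambda(U)=-\log p_U$ its *depth*. Raising $U$ puts the depth in $[0,b]$. Lowering $U$ adds to it a constant $a_U\in[a,b]$. Our programs begin by raising every modifiable cue. If $k(U)$ is the number of times $U$ has been lowered since it was last raised, then
$$a_Uk(U)\le\lambda(U)\le a_Uk(U)+b. \tag{1}$$

To probe $U$ *with handicap $h$* is to probe $U$ once and the coin $h$ times, and to count the result as 1 only if all give 1. This acts as a cue $U^h$ of depth $\lambda(U)+h\log2$.

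In a *race* between $U$ and $V$, one of the two is chosen by the coin and probed, and this is repeated until a probe gives 1. The cue giving it wins. Then
$$P(U\text{ wins})=\frac{p_U}{p_U+p_V}\le e^{\lambda(V)-\lambda(U)}. \tag{2}$$
The number of repetitions is independent of the winner and has mean at most $2e^{\min(\lambda(U),\lambda(V))}$.

When the depths differ by a constant, a race errs with constant probability, and a finite program can tally only a bounded number of races. We therefore keep the tally in two further cues $X$ and $Y$, and let a third cue $Z$ decide when to stop. Put $g=\lceil 6b/a\rceil$. A *comparison* of $U$ and $V$, either of which may be handicapped, is the following routine.

1. Raise $X$ and $Y$.
2. Race $U$ against $V$. Lower $X$ once. If $V$ won, lower $Y$ $g$ times.
3. Race $X$ against $Z$. If $X$ wins, return to step 2.
4. Race $X$ against $Y$. If $Y$ wins, report that $U$ is shallower. Otherwise report that $V$ is shallower.

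**LEMMA 1.** *There are positive constants $\Delta,c_1,c_2$ depending only on $\theta_*$, and $c_3$ depending also on the handicap, with the following property. Let $M=\lambda(Z)\ge1$, and let $\lambda$ be the smaller of the two depths compared. Whatever the past, with probability at least $1-c_1e^{-c_2M}$,*

(i) *the report is true if the depths differ by at least $\Delta$, and*

(ii) *the comparison takes at most $e^{c_3(M+\lambda)}$ trials.*

*Proof.* Let $N$ be the number of passes through step 2. After $j$ passes, $aj\le\lambda(X)\le b(j+1)$. By (2), a pass with $b(j+1)\le M/2$ is the last with probability at most $e^{-M/2}$. Pass $\lceil 2M/a\rceil$, if reached, fails to be the last with probability at most $e^{-M}$. Hence
$$\frac{M}{2b}-1\le N\le\frac{2M}{a}+1 \tag{3}$$
except with probability at most $(M/2b)e^{-M/2}+e^{-M}$.

The number $N$ is independent of the races in step 2. Put $\kappa=a/(2gb)$ and $\Delta=\log(2/\kappa)$. If the depths differ by at least $\Delta$, the deeper cue wins each race with probability at most $\kappa/2$. By Hoeffding's inequality it wins at most $\kappa N$ times, except with conditional probability at most $e^{-\kappa^2N/2}$. Suppose that it does win at most $\kappa N$ times.

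If the deeper cue is $V$, then at step 4
$$\lambda(Y)\le b+gb\kappa N=b+aN/2,\qquad\lambda(X)\ge aN.$$
If it is $U$, then $V$ has won at least $N/2$ times, and
$$\lambda(Y)\ge agN/2\ge3bN,\qquad\lambda(X)\le2bN.$$
In either case, by (2), step 4 errs with probability at most $e^{b-aN/2}$. Together with (3) this proves (i).

Given a value of $N$ satisfying (3), the expected number of repetitions in all the races is at most $2Ne^{\lambda}+2Ne^{M}+2e^{b(N+1)}$. By Markov's inequality, the actual number exceeds $e^M$ times this bound with probability at most $e^{-M}$. This proves (ii). ∎

**REPRESENTATION THEOREM FOR COUNTER MACHINES.** *Given a $k$-counter machine, $\theta_*\in(0,\frac12]$, and $\delta>0$, there are a program with $k+5$ modifiable cues and a constant $c$ such that the following holds for every tape and every assignment of rates in $[\theta_*,1-\theta_*]$ to these cues. With probability at least $1-\delta$, the model carries out the entire computation of the machine without error, and for every $t\ge1$ completes the first $t$ steps within*
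$$(t+1)^c\,2^{cB}$$
*trials, where $B$ is the largest counter value in those steps. The model is one-way if the machine is.*

*Proof.* Moves and verdicts are performed directly, and the tosses of the machine are probes of the coin. There is one cue for each counter, together with five cues $V,W,X,Y,Z$.

First, we arrange that no comparison ever fails, where to *fail* is to violate (i) or (ii) of Lemma 1. For this purpose $W$ is used as an approximate counter in the manner of Morris (1978). Choose an integer $g'$ with $c_2ag'\ge b+1$, and let $j_0$ be a large integer. At the start, lower $W$ $j_0$ times and $Z$ $g'j_0$ times. After each comparison, probe $W$. If the response is 1, lower $W$ once and $Z$ $g'$ times.

Call the period in which $k(W)=j$ *stage $j$*. During it,
$$e^{-b(j+1)}\le p_W\le e^{-aj},\qquad ag'j\le M\le b(g'j+1).$$
The expected number of comparisons in stage $j$ is at most $e^{b(j+1)}$. So the probability of any failure is at most
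$$\sum_{j\ge j_0}e^{b(j+1)}\,c_1e^{-(b+1)j}=c_1e^b\sum_{j\ge j_0}e^{-j}.$$
Moreover, stage $j$ is completed in fewer than $e^{aj/2}$ comparisons with probability at most $e^{-aj/2}$. Choose $j_0$ so that $M\ge1$ always and so that, with probability at least $1-\delta$, there is no failure and no such short stage. We assume this event from now on. It implies that during the $\nu$th comparison
$$M=O(1+\log\nu). \tag{4}$$

Second, we represent the counters. The value of the counter assigned to cue $U$ is $k(U)$, so that adding one is lowering $U$. No operator undoes a lowering. To subtract, we copy $U$ approximately, copy it back slightly short, and remove the error by modular arithmetic.

Choose integers $h$ and $G$ with
$$H=h\log2\ge2\Delta+3b,\qquad G\ge(2\Delta+H+b)/a.$$
The program keeps $k(U)$ modulo $G$ in its instructions. To test and decrement, it proceeds as follows.

(A) Raise $V$. As long as a comparison of $V$ and $U$ reports that $V$ is shallower, lower $V$.

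(B) Raise $U$. As long as a comparison of $U^h$ and $V$ reports that $U^h$ is shallower, lower $U$. Count these lowerings modulo $G$.

Let $\lambda$ and $v$ be the depth and the count $k(U)$ before (A), and let $\lambda'$ and $v'$ be their values after (B). Since no comparison fails, (A) ends with
$$\lambda-\Delta<\lambda(V)\le\lambda+\Delta+b.$$
Likewise (B) ends with $\lambda'+H>\lambda(V)-\Delta$. Hence by (1)
$$a_U(v-v')\le\lambda-\lambda'+b<2\Delta+H+b,$$
and so $v-v'<G$.

If $v'>0$, then at the last lowering $\lambda'-a_U+H<\lambda(V)+\Delta$. Hence
$$a_U(v'-v)\le\lambda'-\lambda+b<2\Delta+3b-H\le0.$$
Thus either $v'=0$ or $v'<v$. It follows that $0\le v-v'<G$, and that $v=v'$ exactly when $v=0$.

The program knows both counts modulo $G$, and therefore knows $v-v'$ exactly. If the difference is zero, it reports that the counter is zero. Otherwise it lowers $U$ a further $v-v'-1$ times, which leaves $k(U)=v-1$.

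Third, we count trials. Steps (A) and (B) use $O(v+1)$ comparisons of depths $O(v+1)$. So $t$ steps of the machine use $\nu=O(t(B+1))$ comparisons. By (4) and Lemma 1, each takes $e^{O(1+B+\log\nu)}$ trials. This gives the stated bound and completes the proof. ∎

A one-way Turing machine can copy its input to its work tape. The theorem on counter machines therefore yields:

**COROLLARY ON DECIDABLE LANGUAGES.** *For every $\delta>0$, every decidable language, and in particular every context-free language, is recognized with error at most $\delta$ by a one-way model with eight modifiable cues.*

Conversely, a language recognized by a model with rational parameters is decidable. One computes the probabilities of the verdicts, trial by trial, until one of them exceeds $\frac12$.

The proof of the representation theorem requires neither that the tape be finite nor that the machine halt. Consider an infinite tape $x_1\,?\,y_1\,x_2\,?\,y_2\cdots$, where the $x_j$ are arbitrary strings and the symbol $y_j$ tells whether $x_j\in L$. Allow instructions that say yes or no without stopping.

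**COROLLARY ON LEARNING.** *For each alphabet and each $\delta>0$ there is a single one-way model, with eight modifiable cues, such that for every context-free $L$ and every such tape, with probability at least $1-\delta$, the model classifies each $x_j$ before seeing $y_j$ and makes only finitely many mistakes.*

*Proof.* Apply the theorem to the enumeration method of Gold (1967), which answers according to the first context-free grammar consistent with the data so far. Each mistake advances the enumeration, and the enumeration never passes a correct grammar. ∎

Here neither the program nor the schedule depends on $L$. Apart from the last two responses, everything learned about the language is held in eight response probabilities.

## 5. REPRESENTATION BY PROBABILISTIC AUTOMATA

A counter that holds $s$ bits has value about $2^s$, and the construction just given needs $2^{2^{\Theta(s)}}$ trials to read it. It is natural to try instead to use the successive digits of a strength, which can record the last several reinforcements. The next theorem shows that no scheme of this or any other kind avoids the double exponential.

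**REPRESENTATION THEOREM FOR LINEAR MODELS.** *For every model there is a constant $C$ with the following property. Given $n\ge1$, $T\ge3$, and $0<\epsilon<\frac12$, there is a probabilistic automaton with at most*
$$\left(\frac{n\log T}{\epsilon}\right)^{C}$$
*states such that, for each verdict and each tape of length at most $n$,*
$$P(\text{the automaton gives the verdict})\ \ge\ P(\text{the model gives it within }T\text{ trials})-\epsilon.$$
*The automaton is one-way if the model is.*

The automaton will be the model itself with its strengths rounded. The difficulty is that the rounding errors are far larger than $1/T$, so that they cannot simply be added over trials.

We first need a bound of the Hellman–Cover type in which the number of states is replaced by the number of cells of roughly similar states. Its proof uses the splitting device of Athreya and Ney (1978) and Nummelin (1978). Say that two nonnegative numbers *agree within $\rho$* if each is at most $e^\rho$ times the other.

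**LEMMA 2.** *Let $\Omega$ and $F$ be disjoint finite sets, and let $P$ be a transition matrix from $\Omega$ to $\Omega\cup F$ with $P(z,F)>0$ for every $z$. Suppose $\Omega$ is divided into $N$ cells so that, whenever $z$ and $z'$ are in the same cell,*
$$P(z,F)\le2P(z',F)\quad\text{and}\quad P(z,z'')\le2P(z',z'')\ \text{ for all }z''\in\Omega. \tag{5}$$
*Consider any process whose transition probabilities, conditional on its whole past, agree with those of $P$ within $\rho\le\frac14$. For each starting point $z_0$ and each $y\in F$, its probability of entering $F$ at $y$ agrees with that of the chain $P$ within $66N\rho$.*

*Proof.* Consider the map
$$u(z)\ \mapsto\ \max_\pi\Big[\pi(y)+\sum_{z'\in\Omega}\pi(z')u(z')\Big],$$
where $\pi$ ranges over the distributions agreeing with $P(z,\cdot)$ within $\rho$. It is a contraction in the maximum norm, because every such $\pi$ gives $F$ probability at least $e^{-\rho}\min_zP(z,F)$. By backward induction its fixed point is an upper bound for the probability in question. The bound is attained by the Markov chain that always uses a maximizing $\pi$. The same argument applies to the minimum. So it suffices to compare $P$ with a matrix $P'$ that agrees with it within $\rho$.

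Put $P_\tau=(1-\tau)P+\tau P'$, and let a dot denote differentiation in $\tau$. Then $|\dot P|\le2\rho P_\tau$ entry by entry, and $P_\tau$ satisfies (5) with $2e^{2\rho}<4$ in place of 2. Under $P_\tau$, let $h(z)$ be the probability of entering $F$ at $y$ from $z$, and let $G(z)$ be the expected number of visits to $z$ from $z_0$. Differentiating the linear equations for $h$ gives
$$\dot h(z_0)=\sum_{z\in\Omega}G(z)\dot P(z,y)+\sum_{z\in\Omega}G(z)\sum_{z'\in\Omega}\dot P(z,z')h(z'). \tag{6}$$
The first sum is at most $2\rho h(z_0)$ in absolute value.

For the second sum, collapse $F$ to a single point and put $h=0$ there. Fix a cell $c$. Let $\nu$ be the collapsed row of $P_\tau$ for one member of $c$, so that $\nu/4\le P_\tau(z,\cdot)\le4\nu$ for all $z\in c$. Write $\nu[\cdot]$ for expectation under $\nu$, and put $H=\nu[h]$. The rows of $\dot P$ sum to zero. Hence for $z\in c$,
$$\Big|\sum_{z'}\dot P(z,z')h(z')\Big|\le8\rho\,\nu\big[|h-H|\big]=16\rho\,\nu\big[(H-h)^+\big]. \tag{7}$$

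The collapsed chain can be generated so that at each visit to $c$, with probability $\frac14$, the next state is drawn from $\nu$. Call this event a *renewal*. Let $f(z)$ be the probability of at least one renewal starting from $z$, with $f=0$ at the collapsed point.

Now $h(z)$ is the expected sum of the nonnegative numbers $P_\tau(z',y)$ over all visits to states $z'\in\Omega$. After a renewal, the expected remainder of this sum is $H$. Therefore $h\ge fH$, and
$$\nu\big[(H-h)^+\big]\le H\,(1-\nu[f]). \tag{8}$$
Counting the expected number of renewals in two ways gives
$$\tfrac14\sum_{z\in c}G(z)=\frac{f(z_0)}{1-\nu[f]}. \tag{9}$$
By (7)–(9), the cell contributes at most $64\rho f(z_0)H\le64\rho h(z_0)$ to the absolute value of (6). Thus $|\dot h(z_0)|\le66N\rho\,h(z_0)$, and integration over $\tau$ proves the lemma. ∎

*Proof of the representation theorem.* Fix a tape of length at most $n$. Put
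$$K=|S|,\qquad m=|R|,\qquad Q=|A|(n+2).$$
Choose $\alpha\in[\frac12,1)$ with $1-\theta_i\le\alpha$ for all $i$. The proof has four parts.

First, we smooth the model. Let $\eta$ be a power of 2 between $\epsilon/(8T)$ and $\epsilon/(4T)$. In each initial vector, and in each target $\delta_r$ of Axiom L2, replace every component $x$ by $(1-\eta)x+\eta/m$. Since the operators are affine, the same replacement then holds for all later vectors along any given history. In addition, let the process *abort* with probability $\eta$ before each trial.

These changes alter the probability of a verdict within $T$ trials by at most $2\eta T\le\epsilon/2$. All components now lie in $[e^{-\Lambda},1]$, where $\Lambda=\log(m/\eta)$.

Say that two vectors agree within $\rho$ if their corresponding components do. We use two facts.

(a) Agreement within $\rho$ is preserved by applying the same operator and by forming the same mixture.

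(b) If the same $D$ operators are applied to any two vectors in $(0,1]^R$, and $\alpha^D\le\frac12$, the results agree within $\zeta=2m\alpha^D/\eta$.

For (b), note that each resulting component is a common term of at least $\eta/(2m)$ plus a term of at most $\alpha^D$. The integer $D$ will be chosen below.

Second, we define a finite Markov chain, the *window chain*. Its state consists of the schedule state, the position on the tape, and, for each class $i$, the word $w_i$ listing the last $D$ operators applied to it. Initially $w_i$ consists of $D$ dummy operators with rate $\theta_i$ and target $p_i^0$. The *value* of $w_i$ is the result of applying it to $p_i^0$. The chain aborts as before, and draws responses by Axiom L1 from these values.

A *$\rho$-perturbation* is any process that aborts and changes state by the same rules, but whose response probabilities, given the past, are required only to agree within $\rho$ with those of the window chain in the current state. By (a) and (b), the smoothed model is a $\zeta$-perturbation.

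Third, we bound the effect of perturbations. The window chain has far too many states for Lemma 2 to be useful directly. We proceed by induction on the number of classes that are allowed to change.

For $I\subseteq S$, an *$I$-run* starts in any state other than a verdict. It ends with an abort, or with the first trial that gives a verdict or applies an operator to a class outside $I$. Its *outcome* is either the abort, or the pair consisting of the state before that last trial and the response made on it. Define
$$V_0=66Q,\qquad E_k=kDV_{k-1},\qquad V_k=66\,Q\,E_k\,(8\Lambda E_k+1)^{km}.$$

**LEMMA 3.** *Suppose $\zeta\le1/V_K$. If $|I|=k$ and $\rho\le1/V_k$, the probability of each outcome of an $I$-run under a $\rho$-perturbation agrees within $V_k\rho$ with its probability under the window chain.*

*Proof.* Let $F$ be the set of outcomes. Let $\Omega$ be the set of nonverdict states whose words outside $I$ are those of the starting state. If $k=0$, then $|\Omega|\le Q$, and Lemma 2 applies with one state in each cell.

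Let $k\ge1$. A *block* consists of $kD$ successive runs of the types $I-\{i\}$, where $i$ passes $D$ times through $I$ in a fixed order. The block is cut short if the $I$-run ends. This can happen only at the end of one of the shorter runs.

If an $(I-\{i\})$-run ends without ending the $I$-run, its last trial has applied an operator to $i$. Hence a block that does not end the $I$-run overwrites every word $w_i$, $i\in I$, completely.

Let $P$ be the transition matrix from $\Omega$ to $\Omega\cup F$ for one block of the window chain. Apply the induction hypothesis to each of the $kD$ runs, and sum over their outcomes. For $\rho'\le1/V_{k-1}$ this gives:

(c) Under a $\rho'$-perturbation, the transition probabilities of a block, given the past, agree with those of $P$ within $E_k\rho'$.

Divide $[-\Lambda,0]$ into at most $8\Lambda E_k+1$ intervals of length at most $1/(8E_k)$. Put two states of $\Omega$ in the same cell if they have the same schedule state and position, and if, for every $i\in I$, the logarithms of corresponding components of their values lie in the same interval. There are at most $Q(8\Lambda E_k+1)^{km}$ cells.

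To verify (5), let $z$ and $z'$ be in the same cell. Run the window chain from $z'$, and apply its responses and aborts also to a copy started at $z$. The two copies always have the same schedule state and position, and they receive the same operators.

Suppose a class in $I$ began with word $w$ and has since received the sequence of operators $u$. By (b), its present value agrees within $\zeta$ with the result of applying $u$ to the value of $w$. By (a), therefore, its values in the two copies agree within
$$\frac1{8E_k}+2\zeta\le\frac3{8E_k}.$$
The classes outside $I$ have equal values. So the copy started at $z$ is a $3/(8E_k)$-perturbation. By (c), its block probabilities agree with $P(z,\cdot)$ within $3/8<\log2$.

But either both copies end the $I$-run in this block, or both finish the block in the *same* state, because all the words in which they differed have been overwritten. This proves (5).

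By (c), Lemma 2 now applies with tolerance $E_k\rho\le\frac14$. It gives agreement within $V_k\rho$. ∎

Fourth, we round. The recursion gives $V_K\le(2QD\Lambda)^{C_0}$, where $C_0$ depends only on $K$ and $m$. Thus $V_K$ grows polynomially in $D$, while $\zeta$ decreases exponentially. Take $D=\lceil C_1\log(QT/\epsilon)\rceil$, with $C_1$ a sufficiently large constant depending only on the model. Then
$$\zeta\le\frac{\epsilon}{40V_K},\qquad V_K\le\left(\frac{n\log T}{\epsilon}\right)^{C_2},$$
for another such constant $C_2$. Let $J$ be the least integer with
$$(D+1)\,2^{1-J}\le\frac{\epsilon}{40V_K}.$$
None of these choices depends on the particular tape.

The automaton imitates the smoothed model, but rounds every component down to $J$ significant binary digits, initially and after each operator. It normalizes the mixture of Axiom L1 before drawing a response.

A rounded vector agrees with the unrounded one within $2^{1-J}$. By (a) and (b), each stored vector therefore agrees with the value of the corresponding word within $(D+1)2^{1-J}+\zeta$. Normalization at most doubles this. So the automaton and the smoothed model are both $\epsilon/(10V_K)$-perturbations. By Lemma 3 with $I=S$, their probabilities of each verdict agree within $\epsilon/5$. Together with the loss of $\epsilon/2$ from smoothing, this gives the required inequality.

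Finally, every stored component is at least $\eta\min_i\theta_i/(2m)$, and so takes only $O(2^J\Lambda)$ values. The automaton stores $Km$ components and the schedule state, and $2^J=O(DV_K/\epsilon)$. This gives the bound on the number of states and completes the proof. ∎

The two representation theorems fit together as follows.

**THEOREM ON TRIALS AND SPACE.** *Let $s(n)\ge\log n$ be space-constructible. A language is recognized in $2^{2^{O(s(n))}}$ trials by a model with rational parameters if and only if it is recognized in space $O(s(n))$ by a probabilistic Turing machine. Both devices may move in either direction on the tape.*

*Proof.* A machine using space $O(s)$ has $N=2^{O(s)}$ configurations. From any configuration from which it can halt, it halts within $N$ steps with probability at least $2^{-N}$. So the probability that it halts, but only after $jN2^N$ steps, is at most $e^{-j}$. Take $j$ with $e^{-j}\le\gamma/4$. Now apply the theorem on counter machines and the first representation theorem, with $\delta=\gamma/4$ and rates $\frac12$. Since $t=2^{2^{O(s)}}$ and $B=2^{O(s)}$, the number of trials is $2^{2^{O(s)}}$.

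Conversely, apply the second representation theorem with $\epsilon=\gamma/2$. Then $J=O(s)$, and the binary exponents of $\eta$ and of the stored components can be written with $O(s)$ digits. The proof used only that each rounding is downward and has relative error at most $2^{1-J}$. Floating-point arithmetic with $O(s)$ digits achieves this, since each update is a sum of nonnegative terms.

To draw a response, choose a class according to $\mu$ and a response uniformly. Retain the response with probability equal to the corresponding stored component, and otherwise repeat. An event whose probability is such a floating-point number can be generated from fair tosses, counted in space $O(s)$. So can the abort. Hence a probabilistic Turing machine simulates the automaton in space $O(s)$. ∎

Probabilistic space $s$ is contained in deterministic space $O(s^2)$ (Borodin, Cook, and Pippenger, 1983). We therefore have:

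**COROLLARY ON POLYNOMIAL SPACE.** *The languages recognized in $2^{2^{n^{O(1)}}}$ trials by models with rational parameters are exactly those in* PSPACE.

We can now return to the mirror-image sentences. Let $L_*$ consist of the strings $ucv$, where $u\in\{0,1\}^*$ and $v$ is an initial segment of the reversal of $u$. To recognize $L_*$ is to judge whether a mirror-image sentence, broken off after its center marker, is correct so far. The language is generated by the context-free rules $X\to0X\mid1X\mid Y$ and $Y\to0Y0\mid1Y1\mid c$.

**COROLLARY ON CONTEXT-FREE LANGUAGES.** *Every context-free language is recognized by a one-way model in $2^{2^{O(n)}}$ trials. Every one-way model that recognizes $L_*$ needs $2^{2^{\Omega(n)}}$ trials, whatever its number of classes and whatever its real parameters.*

*Proof.* Context-free languages are decidable in deterministic space $O(\log^2n)$ (Lewis, Stearns, and Hartmanis, 1965), and so in one-way space $O(n)$. The first assertion follows from the representation theorem for counter machines.

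For the second we use the standard information argument for the augmented index problem (cf. Miltersen, Nisan, Safra, and Wigderson, 1998). Suppose a one-way model recognizes $L_*$ in $T(n)$ trials. Take the automaton given by the representation theorem for linear models with $\epsilon=\gamma/2$. Let $\ell=\lfloor(n-1)/2\rfloor$, and let $u$ be uniform in $\{0,1\}^\ell$. Let $\Xi$ be the state in which the automaton first moves beyond $uc$, with three additional values for earlier acceptance, earlier rejection, and doing none of these.

Given $\Xi$ and $u_{j+1},\dots,u_\ell$, we may continue the automaton on $u_\ell\cdots u_{j+1}1$. The whole string is in $L_*$ exactly when $u_j=1$. So we recover $u_j$ with probability at least $\frac12+\frac\gamma2$.

Let $\beta<1$ be the binary entropy of this probability. By Fano's inequality and the chain rule, the conditional entropy of $u$ given $\Xi$ is at most $\beta\ell$ bits. Hence $\Xi$ takes at least $2^{(1-\beta)\ell}$ values, and
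$$\left(\frac{2n\log T(n)}{\gamma}\right)^C+3\ \ge\ 2^{(1-\beta)\ell}.$$
The lower bound follows. ∎

Not every nonregular language is so costly. As a final example, consider the strings $a^jb^j$, and allow the tape to be rescanned. Probabilistic automata can recognize this language (Freivalds, 1981), but need exponential expected time (Greenberg and Weiss, 1986).

A counter machine can first check that all the $a$'s precede all the $b$'s, and then proceed in rounds. In round $i$ it rejects if their numbers differ modulo $i$. Otherwise, if $i>3$, it tosses $i-3$ coins at each of the $n$ letters, and accepts if no letter receives all heads.

If the two numbers differ and round $i$ does not reject, then $2^{i-1}\le\operatorname{lcm}(1,\dots,i)\le n$ (for the first inequality see Nair, 1982). The round accepts with probability at most $\exp(-n2^{3-i})$. So the total probability of false acceptance is at most $e^{-4}+e^{-8}+e^{-16}+\cdots<0.02$. If the numbers are equal, the machine accepts with probability at least $0.9$ by the first round $i>3$ with $2^{i-3}\ge10n$. In both cases its counters remain $O(\log n)$ up to that point. By the first representation theorem, a model recognizes this language in polynomially many trials.

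Suppes hoped for a scale of complexity by which tasks of conditioning could be compared. For recognition by the linear model, at and above logarithmic space, there is an exact one: up to constant factors, the second logarithm of the number of trials is the working memory that the task demands of a probabilistic machine. The constants depend on the model, and our bound on $C$ grows very rapidly with the number of stimulus classes. The theorems therefore set no numerical limit for an actual organism. They do show, for this model, that Suppes was right to deny any barrier of principle at context-free grammar, and that his critics were right to locate the difficulty in memory.

## REFERENCES

Aaronson, S., and Drucker, A. Advice coins for classical and quantum computation. arXiv:1101.5355, 2011.

Arbib, M. A. Memory limitations of stimulus-response models. *Psychological Review*, 1969, **76**.

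Athreya, K. B., and Ney, P. A new approach to the limit theory of recurrent Markov chains. *Transactions of the American Mathematical Society*, 1978, **245**.

Bever, T. G., Fodor, J. A., and Garrett, M. A formal limitation of associationism. In T. R. Dixon and D. L. Horton (Eds.), *Verbal behavior and general behavior theory*. Prentice-Hall, 1968.

Borodin, A., Cook, S., and Pippenger, N. Parallel computation for well-endowed rings and space-bounded probabilistic machines. *Information and Control*, 1983, **58**.

Bush, R. R., and Mosteller, F. *Stochastic models for learning*. Wiley, 1955.

Dwork, C., and Stockmeyer, L. A time complexity gap for two-way probabilistic finite-state automata. *SIAM Journal on Computing*, 1990, **19**.

Estes, W. K., and Suppes, P. *Foundations of statistical learning theory, II*. Technical report, Stanford University, 1959.

Fischer, P. C., Meyer, A. R., and Rosenberg, A. L. Counter machines and counter languages. *Mathematical Systems Theory*, 1968, **2**.

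Freivalds, R. Probabilistic two-way machines. In *Mathematical Foundations of Computer Science*. Springer, 1981.

Gallistel, C. R., and King, A. P. *Memory and the computational brain*. Wiley-Blackwell, 2009.

Gold, E. M. Language identification in the limit. *Information and Control*, 1967, **10**.

Greenberg, A. G., and Weiss, A. A lower bound for probabilistic algorithms for finite state machines. *Journal of Computer and System Sciences*, 1986, **33**.

Hellman, M. E., and Cover, T. M. Learning with finite memory. *Annals of Mathematical Statistics*, 1970, **41**.

Lewis, P. M., Stearns, R. E., and Hartmanis, J. Memory bounds for recognition of context-free and context-sensitive languages. In *Sixth Annual Symposium on Switching Circuit Theory and Logical Design*, 1965.

Miltersen, P. B., Nisan, N., Safra, S., and Wigderson, A. On data structures and asymmetric communication complexity. *Journal of Computer and System Sciences*, 1998, **57**.

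Minsky, M. L. Recursive unsolvability of Post's problem of "tag" and other topics in theory of Turing machines. *Annals of Mathematics*, 1961, **74**.

Morris, R. Counting large numbers of events in small registers. *Communications of the ACM*, 1978, **21**.

Nair, M. On Chebyshev-type inequalities for primes. *American Mathematical Monthly*, 1982, **89**.

Nummelin, E. A splitting technique for Harris recurrent Markov chains. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 1978, **43**.

Rabin, M. O. Probabilistic automata. *Information and Control*, 1963, **6**.

Siegelmann, H. T., and Sontag, E. D. On the computational power of neural nets. *Journal of Computer and System Sciences*, 1995, **50**.

Soloveichik, D., Cook, M., Winfree, E., and Bruck, J. Computation with finite stochastic chemical reaction networks. *Natural Computing*, 2008, **7**.

Suppes, P. Stimulus-response theory of finite automata. *Journal of Mathematical Psychology*, 1969, **6**. (a)

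Suppes, P. Stimulus-response theory of automata and TOTE hierarchies: A reply to Arbib. *Psychological Review*, 1969, **76**. (b)

Suppes, P. Current directions in mathematical learning theory. In E. E. Roskam (Ed.), *Mathematical psychology in progress*. Springer, 1989.
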